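# Sampling Wishart Eigenvalues with Arbitrary Covariance in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse matrix models give fast samplers for Wishart eigenvalues when the covariance is the identity or has few spikes. For general covariance, published schemes need at least quadratic time. Here we sample all eigenvalues of a real Wishart matrix with $m$ variables, $n$ observations and any covariance spectrum, to accuracy $\varepsilon$, in $(m+n)\,\mathrm{polylog}((m+n)/\varepsilon)$ operations. This is optimal up to the logarithmic factor whenever $n=O(m)$, which includes the pseudo-Wishart case. The sampler adds one variable at a time and keeps only those local moments of the intermediate spectrum that can still influence the answer.

## Introduction

Let $\mathbf G$ be an $m\times n$ matrix with independent $N(0,\mathbf\Sigma)$ columns, and let $\mathbf W=\mathbf G\mathbf G^T$. The law of the eigenvalues of $\mathbf W$ depends on $\mathbf\Sigma$ only through its eigenvalues $\ell_1,\dots,\ell_m$. We ask how many operations are needed to draw from this law.

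For $\mathbf\Sigma=\mathbf I$ there is a bidiagonal model (Silverstein 1985; Dumitriu and Edelman 2002), whose spectrum can be computed in nearly linear time (Coakley and Rokhlin 2013). The model survives one spike (Forrester 2024). With $k$ spikes it becomes a model with $k+1$ diagonals (Brooks 2024; see also Bloemendal and Virág 2016), so the saving disappears when $k$ is proportional to $m$.

For general $\mathbf\Sigma$, (Dubbs et al. 2013) add one variable at a time and solve a secular equation at each step; see also (Forrester and Rains 2005). Their cost is cubic. Fast multipole summation (Gu and Eisenstat 1994) lowers it to quadratic, up to logarithms. We know of no published subquadratic sampler for general $\mathbf\Sigma$.

Here we show that no spiked structure is needed for nearly linear time. We also add one variable at a time, but we use the fact that later updates erase most of the current spectrum. If the variables are suitably ordered and $s$ of them remain, then typically only about $(m+n)/s$ local moments of the current spectrum affect the final law. We replace that spectrum by one with the same local moments and few distinct values. The total cost then behaves like a harmonic sum.

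Local moment matching is familiar from distribution estimation (Han, Jiao, and Weissman 2018). Moment-preserving paths and integration by parts along rotations are used for sketching lower bounds in (Yang 2026). We control the intermediate spectra by a discrete version of the method of characteristics (Huang and Landon 2019; von Soosten and Warzel 2019). The main new ingredients are Proposition 4, which identifies what a low-rank Gaussian update forgets, and an ordering of the variables that makes it applicable to every $\mathbf\Sigma$.

## Preliminaries

An operation is an arithmetic operation, a comparison, a rounding to an integer, or a draw from a uniform or $\chi^2$ distribution. The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, are absolute. Set
$$M=m+n,\quad H=M/\varepsilon,\quad L=2\lceil\log^2H\rceil,\quad \Lambda=L^{13},\quad \tau=H^{-6}.$$
By decreasing $\varepsilon$ we may assume that $H$ is large. A quantity is *negligible* if it is at most $H^Ce^{-cL}$.

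Scale so that $\|\mathbf\Sigma\|=1$. Move each $\ell_j$ by at most $2H^{-3}$ so that it is a multiple of $2^{-L}$ in $[H^{-3},1]$, and put $b_j=1/\ell_j$. We work with the $n\times n$ matrix
$$\mathbf G^T\mathbf G\overset{d}{=}\sum_{j=1}^m\ell_j\mathbf x_j\mathbf x_j^T,\qquad \mathbf x_j\sim N(0,\mathbf I_n)\text{ independent},$$
which has the same nonzero eigenvalues as $\mathbf W$. Moving the $\ell_j$ changes it by at most $2\varepsilon^2/H$ in expected norm. We call the $j$th term *row* $j$.

**Rank-one updates.** Suppose that $A$ has distinct eigenvalues $\alpha_1,\dots,\alpha_K$ with multiplicities $r_i$. The spectrum of $A+\ell\mathbf x\mathbf x^T$ consists of the $\alpha_i$ with multiplicities $r_i-1$, together with the $K$ roots of
$$\sum_{i=1}^K\frac{\chi^2_{r_i}}{\lambda-\alpha_i}=\frac1\ell,\tag{1}$$
where the $\chi^2$ variables are independent. These roots interlace the $\alpha_i$.

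We keep all values on the grid $2^{-L}\mathbb Z$ and below $H^3$. A dyadic tree storing $O(L)$ moments per node evaluates the sum in $L^{O(1)}$ operations, with relative error $2^{-2L}$ in each term (Greengard and Rokhlin 1987). By Weyl's inequality, such errors in the weights move the roots by less than $2^{-L}$. Bisection therefore performs the update to accuracy $O(2^{-L})$ in $KL^{O(1)}$ operations.

**Stieltjes transforms.** For a spectrum $a_1,\dots,a_n$ and $\eta=\operatorname{Im}z>0$, write
$$g(z)=\sum_i\frac1{z-a_i},\qquad \Theta(z)^2=\sum_i\frac1{|z-a_i|^2}=\frac{|\operatorname{Im}g(z)|}{\eta},\qquad N(z)=\eta^2\Theta(z)^2 .$$
The smoothed count $N$ increases with $\eta$. Comparing term by term gives
$$|z-z'|\lesssim\operatorname{Im}z'\quad\Longrightarrow\quad N(z)\lesssim N(z').\tag{2}$$
If also $\operatorname{Im}z\asymp\operatorname{Im}z'$, then $\Theta(z)\asymp\Theta(z')$ and $|g(z)-g(z')|\lesssim|\operatorname{Im}g(z)|$. In that case $|b-g(z)|\asymp|b-g(z')|$ for all real $b$.

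We also use a pigeonhole principle. Given at most $M$ positive numbers $\delta_i$, there are $s$ and $\delta$ such that $s$ of the numbers are at most $\delta$ and
$$s/\delta^2\ge L^{-1}\textstyle\sum_i\delta_i^{-2}.\tag{3}$$
This follows by sorting, since $\sum_{i\le M}1/i\le L$.

**The Marchenko–Pastur map.** Put $c_j=\ell_j^2/n$ and
$$\zeta_k(u)=nu+\sum_{j\le k}\frac{\ell_ju}{u-\ell_j},\qquad S_k(u)=\sum_{j\le k}\frac{c_j}{|u-\ell_j|^2}.$$
Then $\operatorname{Im}\zeta_k=n(\operatorname{Im}u)(1-S_k)$. Let $y_k(x)=\inf\{y>0:S_k(x+iy)<1\}$. Let $\gamma_k$ be the graph of $y_k$, and $\mathcal U_k$ the region above it. These regions decrease with $k$.

We quote from (Biane 1997) that $y_k$ is continuous, and that $\zeta_k$ maps $\mathcal U_k$ conformally onto the upper half-plane and extends to a homeomorphism of the closures. Biane states this for maps $u\mapsto u+\sum_j c_j/(u-\ell_j)$, and $\zeta_k/n$ is such a map plus a real constant.

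By Cauchy–Schwarz, $|\zeta_k(u)-nu|\le2M$ on $\overline{\mathcal U}_k$. Thus $1/\zeta_k^{-1}(z)$ is the Stieltjes transform of a positive measure of mass $n$. Its smoothed count at $z=\zeta_k(u)$ is
$$\nu_k(u)=\operatorname{Im}\zeta_k(u)\,\operatorname{Im}u/|u|^2,$$
and (2) applies to this count too.

Finally, $1/S_k(u)$ is the minimum of $\sum\pi_j^2|u-\ell_j|^2/c_j$ over $\sum\pi_j=1$. So $\{S_k>1\}$ is a union of discs centred on the real axis, all lying in $|u|\le1+\sqrt m$. It follows that $y_k^2$ is $O(\sqrt m)$-Lipschitz and that
$$x\mapsto y_k(x)^2+(x-x_0)^2\text{ is convex for every real }x_0.\tag{4}$$

## Sampling eigenvalues of the general Wishart

**Theorem 1.** *There are an absolute constant $C$ and a randomized algorithm with the following property. Given $m$, $n$, the eigenvalues of any positive semidefinite $\mathbf\Sigma$, and $0<\varepsilon<1/2$, it uses at most*
$$C\,(m+n)\log^C\frac{m+n}{\varepsilon}$$
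*operations and returns $\hat\lambda_1\ge\dots\ge\hat\lambda_m$. These can be coupled with the eigenvalues $\lambda_1\ge\dots\ge\lambda_m$ of $\mathbf W$ so that*
$$\Pr\Big(\max_i|\hat\lambda_i-\lambda_i|>\varepsilon\|\mathbf\Sigma\|\Big)\le\varepsilon .$$

**Corollary 2.** *If $\mathbf\Sigma$ has condition number $\kappa<\infty$, the eigenvalues of $\mathbf W$ can be sampled to within $\varepsilon$ in total variation in $C(m+n)\log^C(\kappa(m+n)/\varepsilon)$ operations.*

The algorithm has three parts: an order for the rows, a deterministic schedule of intervals, and a rule for merging eigenvalues.

**The order.** For $0\le p\le\lceil\log_2M\rceil$, divide each octave $(2^{-i-1},2^{-i}]$ into $2^p$ equal *bins of level $p$*. At most $L2^p$ of these meet $[H^{-3},1]$. Delete the $\ell_j$ one at a time, cycling through the levels. On its turn, a level moves cyclically to its next nonempty bin and deletes one element of it. Number the rows in the reverse order of deletion. Every $L^22^p$ consecutive deletions include a full cycle at level $p$, which gives the following property.

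> **(O)** If a bin of level $p$ contains one of $\ell_1,\dots,\ell_k$, and $k+T\le m$, then it contains at least $\lfloor T/(L^22^p)\rfloor$ of $\ell_{k+1},\dots,\ell_{k+T}$.

**The schedule.** For $1\le k<m$, define
$$\varrho_k(u)=\min\Big\{|u|\frac{m-k}M,\ \min_{j\le m}\max\Big(|u-\ell_j|,\ |u|\frac{j-k}M\Big)\Big\},\qquad t_2=\frac{\varrho_k}{L^5},\qquad t_1=\frac{t_2}{\Lambda^2}.$$
The function $\varrho_k$ is 1-Lipschitz, and it changes by at most $|u|/M$ when $k$ changes by one. It is at most $|u|$, and at most $D(u):=\min_{j\le k}|u-\ell_j|$. On $\overline{\mathcal U}_k$ we have $|u-\ell_j|\ge\ell_j/\sqrt n$ for $j\le k$, so $\varrho_k\ge|u|/(2M)$ there.

**Lemma 3.** *For each $1\le k<m$ there is a set of points $u_0\in\gamma_k$, called centres, with $\tau\lesssim|u_0|\lesssim H^4$ and with the following property. Each $u\in\gamma_k$ with $|u|\ge\tau/2$ and $|\operatorname{Re}u|\le H^4$ lies within $t_1(u_0)/2$ of some centre $u_0$. Together these sets have $ML^{O(1)}$ elements, and they can be computed in $ML^{O(1)}$ operations.*

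We prove this below. If $k\le n$, then $S_k(0)=k/n\le1$, and we add the *special centre* $u_0=0$ with $t_1=\tau$. If $k>n$, the disc $B(0,\tau)$ misses $\overline{\mathcal U}_k$.

Write $S^{(p)}(u)=\sum_{j\le k}c_j|u-\ell_j|^{-p}$. For $u_0=x_0+iy_0\in\gamma_k$, set
$$\lambda_0=\zeta_k(u_0),\qquad \sigma=1-S_k(u_0)\ge0,$$
$$\omega_t=|\nabla S_k(u_0)|\,t+S^{(4)}(u_0)\,t^2,\qquad d_t=n(y_0+t)(\sigma+\omega_t).$$
Abbreviate $d_i=d_{t_i}$. The *interval* of a centre is $J=[\lambda_0-C_1d_1,\lambda_0+C_1d_1]$, where $C_1$ is the constant of Lemma 5(a).

A centre is *heavy* if its *load* $d_1(y_0+t_1)/(|u_0|+t_1)^2$ is at least $L^{11}$, and *light* otherwise. A heavy centre is *active* if $\sigma\le\omega_{\Lambda t_1}$. We divide the interval of each active centre into $\Lambda^8$ equal *cells*.

The special centre is never active. Indeed, there $\omega_{\Lambda\tau}\ll1/n$, so $\sigma>\omega_{\Lambda\tau}$ if $k<n$, and the centre is light if $k=n$.

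**Merging.** To compress a cell, expand the multiplicities of its nonzero eigenvalues in binary. This gives entries whose weights are powers of two. Combine any two entries that have the same value and weight.

Whenever $L$ entries have the same weight, let $q$ be the monic polynomial having their values as roots. Increase $h$ from zero until $q+h$ has a double root. Because $L$ is even, the roots move monotonically and stay within their initial convex hull. Their power sums of degree at most $L-1$ do not change. Replace the entries by the new roots, rounded to the grid, with the double root becoming one entry of twice the weight.

This *merge* reduces the number of entries. It costs $L^{O(1)}$ operations by bisection, since an error $\delta$ in $h$ moves the roots by $O(\delta^{1/L})$. When no merge is possible, the cell has at most $L^2$ entries.

**The algorithm.** Start from the eigenvalue $0$ with multiplicity $n$. For $k=1,\dots,m$, add row $k$ using (1). Then, if $k<m$, compress each cell of time $k$. Return the largest $\min(m,n)$ eigenvalues, padded with zeros. If the trace exceeds $H^3$, or the operation count exceeds the bound of Theorem 1, stop and return zeros. We analyse the algorithm without the cap on operations, and show that the cap is reached with negligible probability.

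## What the remaining rows forget

Let $f$ be a smooth orthogonally invariant function on symmetric $n\times n$ matrices. Assume that $|f|\le1$ and $\|\nabla^pf\|\le H^{5p}$ for $p\le L$, where tensors carry the Hilbert–Schmidt norm. Put
$$F_k(A)=\mathbb E\,f\Big(A+\sum_{j>k}\ell_j\mathbf x_j\mathbf x_j^T\Big).$$

**Proposition 4.** *Let $A=\operatorname{diag}(a_1,\dots,a_n)$. Let $z_1=\lambda+i\eta_1$ and $z_2=\lambda+i\eta_2$, with $H^{-10}\le\eta_1\le\eta_2\le H^{10}$. Suppose that*
$$N(z_1)\ge L^3,\qquad\Theta(z_1)\ge L^6\,\Theta(z_2),\qquad\Theta(z_2)^2\sum_{j>k}|b_j-g(z_2)|^{-2}\ge L^2 .$$
*Then there is a polynomial $\psi$ of degree at most $L-2$ such that $|\partial F_k/\partial a_i-\psi(a_i)|\le2^{-L}$ whenever $|a_i-\lambda|\le\eta_1$.*

We first bound the $L$th derivative of $F_k$ in off-diagonal as well as diagonal directions near $\lambda$. We then read divided differences off that derivative.

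**Setup.** Write $z,\eta,\Theta,N$ for the values at $z_2$, so that $N\ge L^3$. By (3), some $s$ of the remaining rows satisfy $|b_j-g(z)|\le\delta$, where $s\Theta^2\ge L\delta^2$. Since $\delta\ge\eta\Theta^2$, we have
$$s\ge LN,\qquad\delta\le\Theta\sqrt s .\tag{5}$$
Averaging over the other rows preserves the assumptions on $f$. So we may take $F_k(A)=\mathbb Ef(X)$ with $X=A+\Gamma\Sigma_0\Gamma^T$. Here $\Gamma$ is a standard Gaussian $n\times s$ matrix, and $\Sigma_0$ is the diagonal matrix of the chosen $\ell_j$.

Let $Q=L^2$ and $I_q=\{i:|a_i-\lambda|\le(1+q/Q)\eta\}$. For $q\le Q$ we have $|I_q|\le5N$. Call a symmetric matrix *$q$-near* if it is supported on $I_q\times I_q$. Call it *$q$-mixed* if it is supported on $I_q\times I_{q+1}^c$ and the transposed block.

Consider polynomials $P(\Gamma)$ of degree at most $4q$, with $\mathbb E\|P\|^2\le1$, whose values are $p$-fold tensors of symmetric matrices. Require that, for some $q'\le q$, either all factors are $q'$-near, or the first is $q'$-mixed and the others are $q'$-near. Let $\mu(p,q)$ be the supremum of $|\mathbb E\,\nabla^pf(X)[P(\Gamma)]|$ over such $P$. We claim that, for $1\le p\le L$ and $q<Q$,
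$$\mu(p,q)\le\tfrac12\mu(p,q+1)+\beta\,\mu(p-1,q+1),\qquad\beta=CQ^2\Theta .\tag{6}$$

Write $I=I_{q'}$, $I'=I_{q'+1}$ and $O=(I')^c$. For $i\in I$, let $R_i=\operatorname{diag}\big(1/(a_i-a_j)\big)_{j\in O}$. Since $|a_i-a_j|\gtrsim|z-a_j|/Q$ for $j\in O$,
$$\|R_i\|\le Q/\eta,\qquad\|R_i\|_F\lesssim Q\Theta,\qquad|\operatorname{tr}R_i-g(z)|\lesssim Q\eta\Theta^2\le Q\delta.\tag{7}$$

We use three rules.

1. Differentiating the invariance of $f$ gives, for antisymmetric $\Omega$,
$$\nabla^pf(X)\big[[\Omega,X],B_2,\dots,B_p\big]=-\sum_{l=2}^p\nabla^{p-1}f(X)\big[B_2,\dots,[\Omega,B_l],\dots,B_p\big].$$
If $\Omega$ is supported on $I\times O$ and its transpose, and the $B_l$ are near, then each term on the right has exactly one mixed factor. On these spaces the linear map $\Omega\otimes B\mapsto[\Omega,B]$ has norm $O(\sqrt N)$.

2. The derivative of $X$ with respect to $\Gamma$ in a direction $U$ is $\partial_UX=U\Sigma_0\Gamma^T+\Gamma\Sigma_0U^T$. A factor of this form can be removed by Gaussian integration by parts. The resulting divergence operator raises the degree by one. On polynomials of degree at most $d$ it has $L^2$ norm at most $\sqrt{d+1}$, by the Hermite expansion.

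3. Hypercontractivity (Janson 1997) bounds the $L^{2+2/Q}$ norm of a Hilbert-valued Gaussian polynomial of degree at most $4Q$ by $e^4$ times its $L^2$ norm. By Hölder's inequality, applying a random linear map to $P$ multiplies its $L^2$ norm by at most $e^4$ times the $L^{2Q+2}$ norm of the operator norm of the map.

We also have the identity
$$[A,\Omega]=[X,\Omega]+\partial_{\Omega\Gamma}X.\tag{8}$$

**A mixed first factor.** A mixed matrix $B$ equals $[A,\Omega]$, where $\Omega_{ij}=w_{ij}B_{ij}$ and $w_{ij}=1/(a_i-a_j)$. By rule 1 and (7), the first term in (8) produces tensors of order $p-1$ with total norm $O(L\sqrt N\,Q/\eta)=O(LQ\Theta)$.

Let $P_{ij}$ be the components of $P$ in its first factor. Integrating the second term by parts produces, up to sign, $\sum_{i\in I,j\in O}w_{ij}\mathcal R_{ij}P_{ij}$. Here $\mathcal R_{ij}$ generates the rotation of rows $i$ and $j$ of $\Gamma$. It is antisymmetric in $L^2$. On Hermite polynomials of degree $d$, viewed as symmetric tensors, it acts as the sum of $e_ie_j^T-e_je_i^T$ over the $d$ slots. Hence, for any polynomial $\varphi$ of degree at most $4Q$,
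$$\sum_{i,j}w_{ij}^2\|\mathcal R_{ij}\varphi\|_2^2\le(4Q)^2\Big\|\sum_{i,j}w_{ij}^2(e_ie_i^T+e_je_j^T)\Big\|\,\|\varphi\|_2^2\lesssim Q^4\Theta^2\|\varphi\|_2^2 .$$
By duality, the new tensor has norm $O(Q^2\Theta)$. This proves (6) for a mixed first factor.

**A near first factor.** For near $B$, define an antisymmetric $\Omega$, supported on $I\times O$ and its transpose, by
$$\Omega_{ij}=\frac{(B\Gamma\Gamma^T)_{ij}}{2s(a_i-a_j)}\qquad(i\in I,\ j\in O).$$
With subscripts denoting sets of rows, put
$$U=\frac1{2s}B\Gamma\Sigma_0^{-1}-\Omega\Gamma,\qquad E=\frac1s\Gamma_{I'}\Gamma_{I'}^T-\mathbf I .$$
Split $B\Gamma\Gamma^T$ into its columns in $I'$ and its columns in $O$. Using (8) on the second part gives
$$B=\partial_UX-[X,\Omega]-\tfrac12(BE+EB).\tag{9}$$
For $i\in I$, the $i$th row of $U$ is
$$U_i=\frac1{2s}(B\Gamma)_i\,(\Sigma_0^{-1}-Y_i),\qquad Y_i=\Gamma_O^TR_i\Gamma_O .$$
The cancellation between $\Sigma_0^{-1}$ and $Y_i$ is the reason for choosing rows with $b_j$ close to $g(z)$.

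Let $\Pi$ be the projection onto the row space of $\Gamma_I$. It has rank at most $5N$ and is independent of $\Gamma_O$. The following bounds hold in $L^{r}$ for $r\le10Q$:
$$\|\Gamma_I\|\lesssim\sqrt s,\qquad\|E\|\lesssim\sqrt{N/s},\qquad\|R_i\Gamma_O\Pi\|\lesssim\|R_i\|_F+\sqrt N\|R_i\|\lesssim Q\Theta,$$
$$\|\Pi(Y_i-\operatorname{tr}R_i)\Pi\|\lesssim\sqrt N\|R_i\|_F+N\|R_i\|\lesssim Q\Theta\sqrt N,\qquad\|\Pi Y_i(\mathbf I-\Pi)\|\lesssim Q\Theta\sqrt s .$$
The first three are standard Gaussian matrix bounds (Vershynin 2018), using $Q\le N\le s$. The fourth is Bernstein's inequality on a net of the unit sphere in the range of $\Pi$. For the fifth, condition on $\Gamma_O\Pi$, which is independent of $\Gamma_O(\mathbf I-\Pi)$, and use the third. Taking the maximum over $i$ costs a factor $n^{1/r}\le2$ when $r\ge Q$.

The row $(B\Gamma)_i$ lies in the range of $\Pi$, and $U_O=-\Omega_{OI}\Gamma_I$. Together with (5) and (7), the bounds above show that the maps $B\mapsto\Omega$ and $B\mapsto U$ have norms $O(Q\Theta/\sqrt s)$ and $O(Q\Theta)$ in $L^{2Q+2}$.

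Now insert (9) in the first factor of $P$ and apply the three rules. The first two terms produce tensors of order $p-1$ with total norm $O(Q^2\Theta)$. The last term produces a $(q'+1)$-near tensor of order $p$ with norm $O(L^{-1/2})\le1/2$. Degrees rise by at most four. This proves (6).

We have $\mu(0,q)\le1$ and $\mu(p,Q)\le H^{5p}$. Iterating (6), and separating the terms that reach $p=0$ from those that reach $q=Q$ first, gives
$$\mu(L,0)\le(2\beta)^L+2^{-Q}(2Q\beta+H^5)^L\le(CL^4\Theta)^L.\tag{10}$$
The last step uses $H^{-10}\le\Theta\le H^{11}$ and $Q=L^2$. Taking $P$ constant, we see that (10) bounds the Hilbert–Schmidt norm of $\nabla^LF_k(A)$ restricted to $0$-near matrices.

**Divided differences.** Suppose first that the $a_i$ are distinct, and let $\phi_i=\partial F_k/\partial a_i$. For a set $\mathcal S=\{i_1,\dots,i_L\}$, write
$$\phi[\mathcal S]=\sum_{i\in\mathcal S}\frac{\phi_i}{\prod_{j\in\mathcal S\setminus i}(a_i-a_j)}.$$
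Add symmetric entries $h_1,\dots,h_L$ to $A$ along the cycle $i_1i_2,\dots,i_Li_1$. Modulo the squares $h_l^2$, the characteristic polynomial of this block is $\prod_{i\in\mathcal S}(x-a_i)-2h_1\cdots h_L$. Modulo the same squares, the eigenvalue $a_i$ therefore moves by $2h_1\cdots h_L/\prod_{j\in\mathcal S\setminus i}(a_i-a_j)$. Consequently
$$\partial_{h_1}\cdots\partial_{h_L}F_k=2\phi[\mathcal S].$$
The cycle tensors of different sets are orthogonal, and each has norm $2^{L/2}$. So (10) gives
$$\sum_{\mathcal S\subset I_0,\ |\mathcal S|=L}\phi[\mathcal S]^2\le(CL^4\Theta)^{2L}.\tag{11}$$

By (3), some $r$ of the $a_i$ lie within a distance $\delta_1$ of $z_1$, where $r/\delta_1^2\ge\Theta(z_1)^2/L$. Since $\delta_1\ge\eta_1$, we have $r\ge L^2$. Also $\delta_1\le\eta_2$, because otherwise $\Theta(z_2)^2\ge r/(2\delta_1^2)$, contrary to the second hypothesis.

Let $\mathcal V=\{i:|a_i-\lambda|\le\delta_1\}\subset I_0$. It has at least $(r/L)^{L-1}$ subsets of size $L-1$. Averaging (11) over them gives one, $\mathcal T$, for which
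$$|\phi[\mathcal T\cup i]|\le(CL^4\Theta)^L(L/r)^{(L-1)/2}\qquad\text{for all }i\in\mathcal V\setminus\mathcal T .$$
Let $\psi$ interpolate $\phi$ on $\mathcal T$. For $i\in\mathcal V\setminus\mathcal T$, Newton's remainder formula gives
$$|\phi_i-\psi(a_i)|\le(2\delta_1)^{L-1}|\phi[\mathcal T\cup i]|\le H^{12}\Big(\frac{CL^5\,\Theta(z_2)}{\Theta(z_1)}\Big)^{L-1}\le2^{-L}.$$

It remains to allow repeated $a_i$. Equal $a_i$ have equal $\phi_i$, so if the interval contains at most $L-1$ distinct values we interpolate exactly. Otherwise we perturb to distinct values. The resulting polynomials stay bounded, and we pass to a convergent subsequence. This proves Proposition 4.

## Geometry of the schedule

**Proof of Lemma 3.** Bisect $[-H^4,H^4]$ recursively. For each interval, compute the points of $\gamma_k$ above its endpoints and its midpoint, and let $u_0$ be the one of largest modulus. Discard the interval if $|u_0|\le c\tau$. Otherwise, accept $u_0$ as a centre if the other two points are within $ct_1(u_0)$ of it. In the remaining case, split the interval.

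If the three points are within $t$ of $u_0$, then the convex function in (4) takes three values within $O(t(y_0+t))$ of $y_0^2$. The same bound then holds on the whole interval, so the whole arc is within $O(t)$ of $u_0$. This proves the covering property.

The recursion has depth $O(L)$, because $y_k^2$ is Lipschitz and $t_1\ge H^{-8}$ on the relevant part of $\gamma_k$. Each split interval carries an arc on which $\int|du|/t_1\gtrsim1$. It therefore suffices to prove
$$\sum_{k<m}\int_{\gamma_k\cap\{\tau\lesssim|u|\lesssim H^4\}}\frac{|du|}{\varrho_k(u)}\lesssim ML^5.\tag{12}$$

First, the length of $\gamma_k$ in a square of side $R$ resting on the real axis is $O(RL)$. To see this, take an interval of length $Y$. A nonnegative convex function truncated at $5Y^2$ has variation $O(Y^2)$. So by (4), $y_k$ has variation $O(Y)$ on the part of the interval where $Y\le y_k\le2Y$. Sum over $R/Y$ such intervals and over dyadic $Y\in[R/m,R]$. Below height $R/m$ the variation is $O(R)$, since a horizontal line at positive height meets $\gamma_k$ at most $2m$ times.

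Now fix dyadic $R$ and $\theta$, and consider the part of (12) where $|u|\asymp R$ and $\varrho_k\asymp\theta R$. There are $O(L^2)$ such pairs, all with $\theta\gtrsim1/M$. Each $k$ contributes $O(L/\theta)$. This gives $O(ML)$ in total if $\theta\ge c$. It also gives $O(ML)$ for the times with $m-k\lesssim M\theta$.

In the remaining case, there is a $j$ with $|u-\ell_j|\lesssim\theta R$ and $j-k\lesssim M\theta$. Take the bin of width $\asymp\theta R$ containing $\ell_j$, and let $j_0$ be the least index in that bin. Then $k\ge j_0-CM\theta$. If $k\ge j_0$, property (O) shows that the bin contains $\gtrsim(k-j_0)\theta/L^2$ of the first $k$ rows. Each of them contributes $\gtrsim1/(n\theta^2)$ to $S_k(u)\le1$, so $k-j_0\lesssim nL^2\theta$.

Thus each of the $O(1/\theta)$ bins matters at $O(ML^2\theta)$ times, and it contributes $O(L)$ at each of them. This proves (12).

For the computation, maintain a multipole tree to which $\ell_k$ is added at time $k$. It evaluates $\zeta_k$, $S_k$, $\nabla S_k$ and $S^{(4)}$ in $L^{O(1)}$ operations. Bisection then gives $y_k$. Bisection with range-minimum queries on the indices $j$ gives $\varrho_k$. All thresholds in the schedule are at least $H^{-C}$, and all our arguments tolerate an error of a factor of two in the tests. Negligible evaluation errors are therefore harmless. This proves Lemma 3.

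The next lemma describes $\zeta_k$ near its boundary. It covers edges and cusps of the spectrum as well as the bulk.

**Lemma 5.** *Let $u_0\in\gamma_k$ and $0<t\le cD(u_0)$.*

*(a) On $B(u_0,3t)$, we have*
$$|1-S_k-\sigma|+t|\nabla S_k|\lesssim\omega_t,\qquad|\zeta_k'/n-\sigma|\lesssim(1+y_0/t)\,\omega_t,\qquad|\zeta_k-\lambda_0|\le C_1d_t/2 .$$

*(b) For a suitable sign, the point $\hat u_t=u_0+it\pm t/10$ lies in $\mathcal U_k$ and satisfies*
$$1-S_k(\hat u_t)\asymp\sigma+\omega_t,\qquad\operatorname{Im}\zeta_k(\hat u_t)\asymp d_t,\qquad\operatorname{dist}(\hat u_t,\gamma_k)\asymp t.$$

*(c) Suppose that $\sigma\le\omega_t$. If $u\in\mathcal U_k$ and $|\zeta_k(u)-\lambda_0|\le cd_t$, then $u\in B(u_0,t)$ and*
$$\operatorname{dist}(u,\gamma_k)\lesssim t\,\big(\operatorname{Im}\zeta_k(u)/d_t\big)^{1/3}.$$

Write $S=S_k$ and $u=x+iy$. On $B(u_0,3t)$, the function $S^{(4)}$ is constant up to a factor $1+O(c)$. Moreover,
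$$\|\nabla^2S\|\le6S^{(4)},\qquad S_y=-2yS^{(4)},\qquad\zeta_k'/n=1-S-y(S_y+iS_x).$$
These give (a).

For (b), move horizontally by $t/10$ in the direction in which $S$ decreases. This lowers $S$ by at least $|S_x|t/10-0.04\,S^{(4)}t^2$. Moving up by $t$ then lowers it by at least $0.9(|S_y|t+S^{(4)}t^2)$, with all derivatives taken at $u_0$. Together with (a), this gives (b).

For (c), first take $u\in\mathcal U_k\cap B(u_0,t)$, and let $\delta=\operatorname{dist}(u,\gamma_k)$. Then $y\ge\delta$, and $S\le1$ on $B(u,\delta)$. Moving down by $\delta$ shows that $1-S(u)\gtrsim\delta^2S^{(4)}$. Moving along the gradient shows that $1-S(u)\ge\delta|\nabla S(u)|-C\delta^2S^{(4)}$. Hence $1-S(u)\gtrsim(\delta/t)^2\omega_t$. Since also $y\gtrsim(\delta/t)(y_0+t)$, we obtain $\operatorname{Im}\zeta_k(u)\gtrsim(\delta/t)^3d_t$, which is the stated distance bound.

By Koebe's quarter theorem, $|(\zeta_k^{-1})'(z)|\lesssim t\,d_t^{-1/3}(\operatorname{Im}z)^{-2/3}$ as long as $\zeta_k^{-1}(z)$ stays in $B(u_0,t)$. Integrate this from $\lambda_0$ up to height $cd_t$, then horizontally, then down to the given point. The total displacement is $O(c^{1/3}t)<t$, so the preimage never leaves the disc. This proves Lemma 5.

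In particular, the load of a centre is comparable to $\nu_k(\hat u_{t_1})$. For an active centre, the inequality $\omega_{t/\Lambda}\le\omega_t/\Lambda$ gives
$$\sigma+\omega_{t_1}\le2\omega_{t_2}/\Lambda,\qquad d_1\le2d_2/\Lambda.\tag{13}$$

The ordering of the rows ensures that a neighbourhood of each active centre soon leaves $\mathcal U_k$.

**Lemma 6.** *Let $u_0$ be active at time $k$. Put $\varrho=\varrho_k(u_0)$ and $T=\lfloor M\varrho/(10|u_0|)\rfloor\le m-k$. For every $u\in\mathcal U_k\cap B(u_0,3t_2)$,*
$$S_{k+T}(u)-S_k(u)\gtrsim L^3\,(1-S_k(u))\qquad\text{and}\qquad S_{k+T}(u)>1 .$$

On this disc, $|u|$, $D$ and $S^{(3)}$ are constant up to a factor of two. Let $\theta=\min(1,D/|u|)$. We have $y_0+t_1\lesssim\theta|u|$ and $\omega_{t_2}\lesssim t_2S^{(3)}\le t_2/D$. By (13), the load is therefore $O(n\theta\varrho/|u|)$. Since the centre is heavy, $T\theta\gtrsim L^{11}$, and we may ignore the rounding in (O) for bins of relative width $\gtrsim\theta$. We claim that
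$$S_{k+T}(u)-S_k(u)\gtrsim\frac{T}{ML^2}\,|u|\,S^{(3)}(u).\tag{14}$$

Rows $j\le k$ with $|u-\ell_j|<|u|/2$ contribute at most $1/\theta$ to $|u|S^{(3)}$. If there are any, apply (O) to the bin of relative width $\asymp\theta$ containing the nearest one. It supplies $\gtrsim T\theta/L^2$ new rows, each of which adds $\gtrsim1/(n\theta^2)$ to $S$. This accounts for that part of (14).

Each other row $j\le k$ contributes $O(c_j/(|u|+\ell_j)^2)$ to $|u|S^{(3)}$. An octave contains at most $m$ such rows. If it contains any, (O) supplies $\gtrsim T/L^2$ new rows in it, each of which adds $\gtrsim c_j/(|u|+\ell_j)^2$ to $S$. Summing over octaves proves (14).

The right side of (14) is $\asymp\varrho S^{(3)}/L^2\gtrsim L^3\omega_{t_2}$. On the other hand, $1-S_k(u)\lesssim\omega_{t_2}$ by Lemma 5(a) and (13). This proves Lemma 6.

Call $u\in\mathcal U_k$ *safe at time $k$* if
$$H^{-7}\le|u|\le H^5,\qquad\operatorname{dist}(u,\gamma_k)\ge\varrho_k(u)/\Lambda^3,\qquad\nu_k(u)\ge L^8 .$$

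**Lemma 7.** *If $u$ is safe at time $k$, and $K$ is a cell of any time $k'\le k$, then $\operatorname{dist}(\zeta_{k'}(u),K)\ge10|K|$.*

Suppose not. Let $u_0$ be the centre to which $K$ belongs, with $\varrho$, $t_2$ and $T$ taken at time $k'$. By (13), $|K|\lesssim d_2/\Lambda^9$. Lemma 5(c) gives $u\in B(u_0,t_2)$ and
$$\operatorname{dist}(u,\gamma_k)\le\operatorname{dist}(u,\gamma_{k'})\lesssim t_2/\Lambda^3 .$$
Since $u\in\mathcal U_k$, Lemma 6 forces $k<k'+T$. The Lipschitz properties of $\varrho_k$ then give $\varrho_k(u)\ge\varrho/2=L^5t_2/2$. So $u$ is not safe, which proves Lemma 7.

## Tracking the intermediate spectra

We now show that the compressed spectra satisfy a local Marchenko–Pastur law.

**Lemma 8.** *Outside an event of negligible probability, the trace stays below $H^3$ and the following holds for every $1\le k<m$ and every $u$ that is safe at time $k$. Before, during and after the compression at time $k$,*
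$$|g(\zeta_k(u))-1/u|\lesssim L^4/\operatorname{Im}\zeta_k(u).$$

Merges preserve the trace up to rounding, and each update adds at most a $\chi^2_n$ variable. The bound on the trace follows.

Fix a safe pair $(u,k)$. Put $w=1/u$ and $v=|\operatorname{Im}w|$. For $j\le k$, put $z_j=\zeta_j(u)$ and $\eta_j=\operatorname{Im}z_j$. Then $v\eta_j=\nu_j(u)\ge L^8$, and in particular $\eta_j\ge|u|\ge H^{-7}$. Let $Z_j=\eta_j(g(z_j)-w)$, evaluated on the spectrum at time $j$. We have $Z_0=0$.

Expand $1/(z_j-a)$ about the midpoint of a cell. By Lemma 7 and the conservation of power sums, a merge changes $Z_j$ by a negligible amount. The same is true of rounding. There are at most $H^C$ merges and roundings, so it remains to study the exact updates.

Consider the step from $j$ to $j+1$. Write $b=b_{j+1}$ and $\eta=\eta_j$, and set
$$\xi=z_{j+1}-z_j=\frac1{b-w},\qquad\kappa_j=\frac{v|\xi|^2}{\eta}\le\frac1{v\eta}.$$
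Then $\eta_{j+1}=(1-\kappa_j)\eta$, so $\sum_j\kappa_j\le\log n\le L$. Also $|\xi|\le1/v\le\eta/L^8$. In an eigenbasis of the current matrix, let $x_i$ be the coordinates of $\mathbf x_{j+1}$. The determinant formula for a rank-one update gives
$$g_{\rm new}=g-\frac{Y'}{b-Y},\qquad Y(z)=\sum_i\frac{x_i^2}{z-a_i}.$$

Assume that $|Z_j|\le L^4$, and put $e=Z_j/\eta$. At $z_j$ we have
$$|g'|\le\Theta^2\le\frac v\eta\Big(1+\frac{|Z_j|}{v\eta}\Big),\qquad|\xi e|\le\sqrt{\kappa_j},$$
and $|g''|\lesssim v/\eta^2$ between $z_j$ and $z_{j+1}$. Let $\alpha=(Y-g)(z_{j+1})$ and $\alpha'=(Y-g)'(z_{j+1})$. Conditionally on the past, these are centred and have subexponential norms $O(\Theta)$ and $O(\Theta/\eta)$. Except with negligible probability, they are at most $L$ times these norms. Since $|\xi|\Theta\lesssim\sqrt{\kappa_j}$, Taylor expansion gives
$$\frac1{b-Y(z_{j+1})}=\xi\big(1+\xi(e+\alpha)+O(L^2\kappa_j)\big).$$
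The terms $\xi g'$ from $g(z_{j+1})$ and from $Y'/(b-Y)$ cancel, leaving
$$g_{\rm new}(z_{j+1})-w=(1-\xi^2g')\,e-\xi\alpha'-\xi^2g'\alpha+O(L^2\kappa_j/\eta).$$

Now $(1-\kappa_j)|1-\xi^2g'|\le1+\kappa_j|Z_j|/(v\eta)$, and $|Z_j|^2\le v\eta$. Therefore
$$Z_{j+1}=\vartheta_jZ_j+V_j+O(L^2\kappa_j).$$
Here $\vartheta_j$ is determined by the past and $|\vartheta_j|\le1$. The variable $V_j$ is conditionally centred with subexponential norm $O(\sqrt{\kappa_j})$. Until the first time that $|Z_j|>L^4$, we thus have
$$|Z_{j+1}|^2\le|Z_j|^2+2\operatorname{Re}(\overline{\vartheta_jZ_j}\,V_j)+O(L^6\kappa_j).$$
By Bernstein's inequality for martingales, the partial sums of the middle term are $O(L^5)$, except with negligible probability. Hence $|Z_j|^2\lesssim L^7$ throughout, and the threshold $L^4$ is never reached.

Finally, take a union bound over $k$ and over an $H^{-C}$-net of the safe points. The quantity being bounded is Lipschitz on these points with a constant polynomial in $H$. This proves Lemma 8.

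## Accuracy and running time

**Accuracy.** Let $f_0$ be a function of the ordered eigenvalues that is bounded by 1 and is 1-Lipschitz in the maximum norm. Let $f$ be its convolution with $H^{-4}$ times a standard Gaussian on the space of symmetric matrices. Then $f$ is invariant and 1-Lipschitz, and $|f-f_0|\le H^{-3}$. Bessel's inequality for Hermite polynomials gives $\|\nabla^pf\|\le\sqrt{p!}\,H^{4p}\le H^{5p}$ for $p\le L$. So Proposition 4 applies to $f$.

Let $A_k$ be the state after step $k$, and let $A_k^-$ be the exact update of $A_{k-1}$. Since $\mathbb EF_k(A_k^-)=\mathbb EF_{k-1}(A_{k-1})$,
$$\mathbb Ef(A_m)-\mathbb Ef(\mathbf G^T\mathbf G)=\sum_k\mathbb E\big[F_k(A_k)-F_k(A_k^-)\big].\tag{15}$$
Rounding and the exceptional event of Lemma 8 contribute negligibly. Outside that event, consider any intermediate state of a merge in a cell of an active centre $u_0$.

By Lemma 5(b) and (2), the points $\hat u_{t_1}$ and $\hat u_{t_2}$ are safe, and both have $\nu_k\gtrsim L^{11}$. At either point $u$, Lemma 8 shows that $g(\zeta_k(u))$ differs from $1/u$ by much less than $|\operatorname{Im}(1/u)|$. Hence, at $\zeta_k(u)$,
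$$N\asymp\nu_k(u),\qquad\Theta^2\asymp\frac1{n|u|^2(1-S_k(u))},\qquad\Theta^2\sum_{j>k}|b_j-g|^{-2}\asymp\frac{S_m(u)-S_k(u)}{1-S_k(u)} .$$
By Lemma 5(a,b) and the comparisons following (2), these estimates transfer to $z_1=\lambda_0+iC_1d_1$ and $z_2=\lambda_0+id_2$. We obtain
$$N(z_1)\gtrsim L^{11},\qquad\frac{\Theta(z_1)^2}{\Theta(z_2)^2}\gtrsim\Lambda,\qquad\Theta(z_2)^2\sum_{j>k}|b_j-g(z_2)|^{-2}\gtrsim L^3 ,$$
where the second bound uses (13) and the third uses Lemma 6. Also $\tau\lesssim d_1\le d_2\lesssim H^5$. So Proposition 4 applies, and its conclusion holds on the interval $J$.

During the merge, $\sum_i\psi(a_i)\dot a_i=0$ for every polynomial $\psi$ of degree at most $L-2$. Therefore $|\dot F_k|\le2^{-L}\sum_i|\dot a_i|$. The eigenvalues move monotonically within $J$, so the merge changes $F_k$ by a negligible amount. There are at most $H^C$ merges, so (15) is negligible.

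It follows that the expectations of $f_0$ under the two laws differ by $O(H^{-3})$. Kantorovich duality now gives a coupling. Including the initial change to the $\ell_j$, it satisfies $\mathbb E\min(1,\max_i|\hat\lambda_i-\lambda_i|)\le\varepsilon^2/2$. Markov's inequality gives the accuracy claimed in Theorem 1.

**Running time.** Work on the event of Lemma 8, after the compression at time $k$. All eigenvalues lie in $[0,H^3]$. By Lemmas 3 and 5(a), this range is covered by the intervals of the centres. We bound the number of distinct eigenvalues in the three kinds of interval.

*Active centres.* Compression leaves at most $L^2$ entries in a cell, and later merges in overlapping cells can be charged to those cells. So the active intervals together contain at most $\Lambda^8L^2$ distinct nonzero values per active centre.

*Heavy centres that are not active.* Here $\sigma>\omega_{\Lambda t_1}$, so $y_0=0$ and $d_1\asymp n\sigma t_1$. By Lemma 5(a), on $B(u_0,c\Lambda t_1)$ we have $S_k<1$ and $|\zeta_k'/(n\sigma)-1|\le1/100$. Thus $\zeta_k$ has a nearly affine inverse $u(z)$ on a disc of radius $\asymp\Lambda d_1$ about $\lambda_0$.

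Take a rectangle with horizontal sides $\operatorname{Im}z=\pm d_1$. Choose its vertical sides at distances between $Ld_1$ and $2Ld_1$ from $\lambda_0$, and at least $d_1/n$ from every eigenvalue. On the top side, $\operatorname{Im}u(z)\asymp t_1$ and $\nu_k\gtrsim L^9$, so $u(z)$ is safe. Integrate
$$e^{-(z-\lambda_0)^2/d_1^2}\big(g(z)-1/u(z)\big)$$
around the rectangle. By Lemma 8 and conjugation, the horizontal sides contribute $O(L^4)$. On the vertical sides the Gaussian factor is at most $e^{1-L^2}$ and the other factor is $O(n^2/d_1)$, so their contribution is negligible.

If $u_0\ne0$, then $1/u(z)$ has no pole in the rectangle. The residue theorem then shows that $J$ contains $O(L^4)$ eigenvalues. If $u_0=0$, there is a pole at zero with residue $\zeta_k'(0)=n-k$. The eigenvalue zero has multiplicity at least $n-k$, since merges leave it alone. So $J$ again contains $O(L^4)$ distinct values.

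*Light centres.* We may assume $n>2L^{12}$, since otherwise the whole list is short. Let $\lambda\in J\cap[0,H^3]$. The deterministic smoothed count at $\lambda+i\eta$ is $O(L^{11})$ for $\eta=|J|$, by (2). It exceeds $n/2$ for $\eta\ge CH^3$. Choose $\eta^*>|J|$ at which it equals $L^{12}$, and let $u^*=\zeta_k^{-1}(\lambda+i\eta^*)$. Then $|u^*|\lesssim H^3$.

If $u^*$ is safe, Lemma 8 shows that $J$ contains $O(L^{12})$ eigenvalues. If not, then either $|u^*|<\tau$ or $\operatorname{dist}(u^*,\gamma_k)<\varrho_k(u^*)/\Lambda^3$. In both cases $u^*$ lies within $t_1(u_0')$ of a centre $u_0'$. By Lemma 5(a), the interval of $u_0'$ contains $[\lambda-\eta^*,\lambda+\eta^*]$, and hence contains $J$. By (2), the load of $u_0'$ is $\gtrsim L^{12}$. So $u_0'$ is heavy, and the eigenvalues in $J$ have already been counted.

Thus, after step $k$, the number of distinct eigenvalues is at most $L^{O(1)}$ times the number of centres at time $k$. The next update at most doubles this number. Updates and compressions cost $L^{O(1)}$ operations per entry and per cell. Summing with Lemma 3 gives $ML^{O(1)}$ operations in all. For a suitable constant $C$, the cap is therefore reached only with negligible probability. This proves Theorem 1.

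**Total variation.** Let $p=\min(m,n)$, and let $s_1<\dots<s_p$ be the nonzero singular values of $\mathbf G$. Their density $\pi$ is proportional to $h(s)\,\mathcal I(s)$, where
$$h(s)=\prod_is_i^{|m-n|}\prod_{i<j}(s_j^2-s_i^2),\qquad\mathcal I(s)=\mathbb E\exp\Big(-\tfrac12\sum_js_j^2\,\mathbf u_j^T\mathbf\Sigma^{-1}\mathbf u_j\Big),$$
and the $\mathbf u_j$ form a uniformly random orthonormal frame.

Use the gaps $s_i-s_{i-1}$ as coordinates, with $s_0=0$. Extended by zero outside the positive orthant, $h$ is nondecreasing in each gap. Also $|\partial_i\log\mathcal I|\le\kappa\sum_js_j$. The measure $\partial_i\pi$ has total mass zero, and its negative part is at most $\pi|\partial_i\log\mathcal I|$. Its total variation is therefore at most $2\kappa\,\mathbb E\sum_js_j\le2\kappa M^{3/2}$.

Consequently, adding independent uniform noise on $[-\delta,\delta]$ to each gap changes the law by at most $\varepsilon/2$ when $\delta=c\varepsilon/(\kappa M^3)$. Run Theorem 1 with accuracy $(c\varepsilon\delta/M)^2$, take square roots, and add this noise to the computed gaps. Under the coupling, the computed gaps are within $O(c\varepsilon\delta/M)$ of the true ones, except with probability $\varepsilon/4$. The two noisy vectors then have laws within $\varepsilon/2$ of each other. Summing the gaps and squaring proves Corollary 2.

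## Discussion

Any sampler must write $m$ numbers, so Theorem 1 is optimal up to its logarithmic factor when $n=O(m)$. This includes the case of many variables and few observations that motivates (Brooks 2024). In that setting, Monte Carlo estimates of the expected sample spectrum now have nearly linear cost per draw for every candidate covariance. A spiked model is no longer needed to obtain this order of cost.

The result concerns asymptotic complexity. The exponent of the logarithm produced by our proof is large, and we report no implementation. For a few spikes, the banded model remains the practical choice. The merges are also not a smooth function of the $\ell_j$, so we make no claim about pathwise gradients of the kind used for fitting in (Brooks 2024). Finally, when $n$ is much larger than $m$, our bound is nearly linear in $n$. Whether $m\,\mathrm{polylog}(n/\varepsilon)$ operations suffice in that regime remains open.
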